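# Budgeted Envelope Pruning: Exact Label Budgets and Minimax-Optimal Conformal Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal classifier that adopts a new score should keep its coverage and add few labels to its previous sets. Pooled cost projection guarantees at most $B$ expected additions by limiting every score displacement to $B/4$ label counts. For untied base scores, this also limits the saving to $B$ labels. We remove the displacement restriction. Our rule, budgeted envelope pruning (BEP), accepts any target score and retains both finite-sample guarantees under exchangeability. It can also cap additions on every input. With $K$ labels, $n$ i.i.d. calibration rows, continuous scores and target ranking error $\delta$, its expected size exceeds that of the best distribution-aware rule by $O\big(K\min\{1,\frac{K}{\alpha B}(\sqrt{\alpha/n}+\delta)\}\big)$ at coverage $1-\alpha$. A lower bound matches this rate in all five parameters, for budgets from $n^{-1/2}$ to a constant fraction of $K$. In a 1,000-class construction at $B=0.5$, BEP returns at most 5.05 labels on average, while every label-free rescoring with the same guarantee returns at least 889.8.

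## 1 Introduction

Conformal calibration gives marginal coverage to any score (Vovk et al., 2005), but replacing one score by another can change the prediction sets drastically. Anonymous (2027) propose to control this change through the expected number of labels added to a separately calibrated base. Their main result, Theorem 3, bounds this number by $B$ for label-free adjustments that move each candidate by at most $B/4$ in pooled label counts. Pooled cost projection (PCP) enforces that condition by clipping. How small can the sets be if we keep the guarantee and drop the condition?

**What bounded displacement costs.** Clipping restricts removals as well as additions. With distinct base scores, it saves at most $B$ labels (Anonymous, 2027, Eq. 31). In that paper's ResNet experiment, the unprotected target returns 9.559 labels and adds only 2.179, yet PCP at $B=8$ returns 28.668. We prove that a different adjustment shape cannot fix this in general: every protected label-free rescoring can lose order $K$ labels.

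**Budgeted envelope pruning.** BEP first widens the base by the outside candidates that the target ranks best, until the budget is spent. This envelope contains the base, so it already holds enough true labels for coverage. The target then prunes any surplus. The difficulty is that the base, the envelope and the pruning threshold all depend on the same labels. We charge the budget from one order statistic below the base threshold, which places all leave-one-out additions in a single set of the permitted size.

**Our contributions.**

- We prove coverage and the added-label bound for unrestricted targets, allowing ties and an optional per-input cap (Theorem 2). The earlier theorem follows from the same construction (Proposition 3).
- We separate BEP from all protected label-free rescorings by order $K$ (Theorem 1).
- We determine the minimax excess size under this guarantee up to absolute constants, and show that BEP attains it (Theorems 4 and 5).

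## 2 Related Work

**Protected score adaptation.** The added-label criterion, the pooling of the query with the calibration inputs, and the reduction to a leave-one-out count come from Anonymous (2027). That work is the closest to ours and contains no optimality result. Sharma & Tapadiya (2026) preserve conformal decisions when the label set grows, which is a different kind of update.

**Calibration of several thresholds.** Andéol et al. (2025) and Joshi et al. (2025) calibrate dependent thresholds on one sample, using conservative versions of earlier stages to protect later ones. Our shifted order statistic is a device of this kind. Joshi et al. also bound suboptimality within their threshold family under regularity conditions. Angelopoulos (2026) controls nonmonotone risks up to a stability term, and Bai & Ramdas (2026) improve risk controllers through a leave-one-out characterization of validity. Like Liang et al. (2026), we apply full conformal prediction to a label-dependent choice built on frozen scores. Our additional task is to bound all labels that this step admits outside a base calibrated on the same rows.

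**Optimal prediction sets.** Posterior level sets are optimal under a coverage constraint (Sadinle et al., 2019) or a size constraint (Denis & Hebiri, 2017). Tibshirani et al. (2026) study conformal optimality through Neyman–Pearson theory, and Ohn (2026) gives minimax results for highest-density sets. Noorani et al. (2025) show that the best refinement of a human's set uses one threshold for pruning and another for augmentation. BEP has this two-threshold form. Their constraints concern retention and recovery of the true label, whereas ours counts every added label.

## 3 Method

### 3.1 Problem setup

There are $N=n+1$ rows $(X_i,Y_i)\in\mathcal X\times[K]$, and row $N$ is the query. Any score randomization is part of $X_i$. We condition throughout on the external data that fix a base score $S_0$, a target score $S_1$ and a budget $B\ge0$. Put

$$k=\lceil N(1-\alpha)\rceil,\qquad \ell=N-k=\lfloor N\alpha\rfloor,\qquad m=\lfloor NB\rfloor .$$

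We assume $1\le k\le n$, since for $k=N$ the base contains every label. Let $q_j$ be the $j$th smallest calibration true-label base score, with $q_j=-\infty$ for $j\le0$. The base set is $C_0=\{y:S_0(X_N,y)\le q_k\}$.

A rule maps the calibration rows and $X_N$ to a set $C$, possibly at random. It is **$B$-protected** if, under every exchangeable law of the rows,

$$\mathbb P(Y_N\in C)\ge1-\alpha,\qquad \mathbb E|C\setminus C_0|\le B. \tag{1}$$

A *candidate* is a pair $e=(i,y)$, with base score $s_e=S_0(X_i,y)$. It is *true* if $y=Y_i$. A *label-free rescoring* assigns totally ordered keys to the $NK$ candidates, using only the inputs and equivariantly under row permutations. Its prediction set contains the query labels whose keys are at most the $k$th smallest calibration true key. All rules covered by Theorem 3 of Anonymous (2027), including PCP and linear shrinkage, have this form.

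### 3.2 Why label-free rescoring is insufficient

Fix $1\le M<K$. Let $X=(U_y,U'_y)_{y\le K}$ have independent uniform coordinates on $(0,1)$, and let $Y$ be independent of $X$ and uniform on $[M]$. Set

$$S_0(X,y)=U_y+\mathbf 1\{y\le M\},\qquad S_1(X,y)=U'_y+\mathbf 1\{y>M\}. \tag{2}$$

The base prefers the $K-M$ impossible labels, and the target corrects this mistake.

**Theorem 1 (Label-free separation).** *For i.i.d. rows from this construction, the set $C_T$ of every $B$-protected label-free rescoring satisfies*

$$\mathbb E|C_T|\ge\frac nN(K-M)\Big(1-\frac{NB}{kM}\Big). \tag{3}$$

*The BEP set $C$ of Section 3.3, with no per-input cap, satisfies*

$$\mathbb E|C|\le M+(K-M)\exp\Big(-\frac{m\ell}{NM}\Big). \tag{4}$$

*If $M=1$ and $B\ge3/N$, then $|C|\le1$ almost surely.*

For $K=1000$, $M=5$, $n=1999$, $\alpha=.05$ and $B=.5$, the two bounds give at least 889.8 and at most 5.05 labels. The lower bound permits unbounded displacements and rescorings designed with knowledge of the distribution. Appendix A gives the proof.

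### 3.3 Budgeted envelope pruning

**Spending the budget.** Give each candidate the key $t_e=S_1(X_i,y)$, or more generally the key of any label-free rescoring. Fix a per-input cap $L\in\{0,\dots,K\}$, where $L=K$ means no cap. For a threshold $q$, let $G(q)$ consist of the candidates $e$ with $s_e>q$ for which

$$\{f:\ s_f>q,\ t_f\le t_e\}$$

has at most $m$ elements, with at most $L$ of them in the row of $e$.

**Widening followed by pruning.** For a fully labeled pool $D$, let $r_1\le\dots\le r_N$ be its true base scores, and put $r_0=-\infty$. Its envelope is

$$W(D)=\{e:s_e\le r_k\}\cup G(r_{k-1}). \tag{5}$$

The envelope contains at least $k$ true candidates. Let $u(D)$ be the $k$th smallest of their keys. Write $D^y$ for the pool in which the query receives label $y$. BEP returns the set $C$ defined by

$$A(D)=\{e\in W(D):t_e\le u(D)\},\qquad C=\{y:(N,y)\in A(D^y)\}. \tag{6}$$

### 3.4 Protection without a displacement bound

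For a labeled pool, let $C_{-i}$ and $C_{0,-i}$ be the BEP and base sets obtained with row $i$ as the query.

**Theorem 2 (Budget for unrestricted adaptation).** *For every labeled pool and all keys as above, including tied ones,*

$$\sum_{i=1}^N\mathbf 1\{Y_i\in C_{-i}\}\ge k,\qquad \sum_{i=1}^N|C_{-i}\setminus C_{0,-i}|\le m,\qquad \max_i|C_{-i}\setminus C_{0,-i}|\le L. \tag{7}$$

*Under exchangeability, therefore,*

$$\mathbb P(Y_N\in C)\ge k/N,\qquad \mathbb E|C\setminus C_0|\le\lfloor NB\rfloor/N\le B.$$

*Coverage equals $k/N$ when the true keys are almost surely distinct.*

*Moreover, let $\hat u$ be the $k$th smallest calibration true key. If $\{e:s_e>q_{k-2},\ t_e\le\hat u\}$ has at most $m$ elements, and at most $L$ in each row, then $C$ equals the target's own conformal set $\{y:t_{(N,y)}\le\hat u\}$.*

A target that passes this observable budget check is thus used unchanged, however many labels it removes. The cap $L$ needs no distributional assumption, so it also holds under test-only shift.

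**Why the earlier order statistic suffices.** Changing one label cannot lift $r_{k-1}$ above the original $r_k$. Raising $q$ only removes competitors for places in $G(q)$. Hence every addition, for every choice of query, lies in the one set $G(r_k)$ of the original pool. Without this shift, the argument needs two sets and yields the earlier constant.

**Proposition 3 (The bounded case).** *For any integer quota $m\ge0$, replacing $G(r_{k-1})$ by $G(r_k)$ in (5) gives (7) with $2m$ in place of $m$. Now take $L=K$, $m=\max\{0,\lceil NB/2\rceil-1\}$ and the lexicographic keys*

$$t_e=(H_0(s_e)+a_e,\ s_e),\qquad H_0(s)=N^{-1}\#\{f:s_f\le s\},$$

*where $a$ is label-free and equivariant with $|a_e|\le B/4$. This variant then returns exactly the conformal set of these keys. In particular, it recovers Theorem 3 of Anonymous (2027) with its constant $d_N(B)=2m/N$.*

Both results are proved in Appendix B.

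**Computation.** Sort the candidates by base score and by key, then visit the query labels in increasing base score. Along this sweep $r_{k-1}(D^y)$ never decreases, so the cutoffs defining $G$ only advance through the sorted lists. Each label then needs one pass over the $N$ true candidates. The total time is $O(NK\log(NK))$ per query, as for PCP.

## 4 Efficiency under Matched Protection

### 4.1 The benchmark

In this section the rows are i.i.d. from $P$, and BEP uses $t_e=S_1(X_i,y)$ and $L=K$. We call the scores *continuous* if every $S_0(X,y)$ and $S_1(X,y)$ has an atomless law. Define

$$V_B(P)=\inf\big\{\mathbb E|C'|:\ C'\text{ satisfies (1) under }P^N\big\}.$$

These competitors may know $P$, randomize, and be invalid under every other law. They include all $B$-protected rules, whatever target those rules use.

Let $\mu$ be the product of $P_X$ and counting measure on $[K]$, and let $p(x,y)=P(Y=y\mid X=x)$. The target's *ranking error* is

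$$\delta(P)=\inf_{g\ge0\text{ nonincreasing}}\int|p-g(S_1)|\,d\mu .$$

It vanishes whenever the posterior is a nonincreasing function of the target score.

### 4.2 An oracle inequality

**Theorem 4 (Excess size of BEP).** *There is an absolute constant $c$ such that, for continuous scores, $\alpha\le1/2$ and $0<B\le K$,*

$$\mathbb E|C|\le V_B(P)+\frac{K^2}{\alpha B}\Big(c\sqrt{\frac\alpha n}+\delta(P)\Big). \tag{8}$$

The base may be arbitrarily poor, and no margin condition or density lower bound is needed. Appendix C gives the proof.

For a posterior estimate $\hat p$, take $S_1=-\hat p+\varepsilon U$ with an independent uniform $U$. Then $\delta(P)\le\int|p-\hat p|\,d\mu+K\varepsilon$. Fit $\hat p$ on a growing independent sample with a universally consistent method, as is possible for Euclidean inputs (Stone, 1977), and let $\varepsilon\to0$. At fixed $K,\alpha,B$, the expected remainder in (8) then tends to zero for every law with continuous base scores. Theorem 1 rules out this consistency for protected label-free rescorings.

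### 4.3 A matching lower bound

**Theorem 5 (Minimax cost of protection).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $K\ge5$, $\alpha\le1/4$, $n\alpha\ge1/c_0$, $n^{-1/2}\le B\le c_0K$ and $\delta\ge0$. There are an input space and scores $S_0,S_1$ such that, for every $B$-protected rule $C'$, some law $P$ with continuous scores and $\delta(P)\le\delta$ satisfies*

$$\mathbb E|C'|-V_B(P)\ge c_1K\min\Big\{1,\ \frac{K}{\alpha B}\Big(\sqrt{\frac\alpha n}+\delta\Big)\Big\}. \tag{9}$$

Excess size never exceeds $K$, so (8) and (9) agree up to an absolute factor throughout this range. BEP attains the rate without knowing $\delta$.

**Where the rate comes from.** In the hardest case, $B$ added labels buy only order $\alpha B/K$ of coverage, while the base's realized coverage fluctuates by order $\sqrt{\alpha/n}$. A rule that knows $P$ can use a favorable calibration sample to pay for pruning on an unfavorable one. A protected rule must satisfy (1) conditionally on each symmetric event, which prevents this transfer. Appendix D makes the argument precise.

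## 5 Conclusion

Coverage and an exact added-label budget do not require small score displacements. BEP provides both for any target, at the same order of computation as PCP. Under the conditions of Section 4, no rule with the same guarantee improves on its worst-case excess size by more than a constant factor.

## A Proof of the Label-Free Separation

Call the labels in $[M]$ *live* and the others *null*.

**Label-free rules.** Fix a realized pool, and let $u$ be the $k$th smallest of its $N$ true keys under the rescoring. Every leave-one-out key threshold is at least $u$. Let $\mathcal F$ be the event that at least two rows contain a null candidate with key above $u$. Outside $\mathcal F$, at least $n$ leave-one-out sets contain all $K-M$ null labels. By exchangeability,

$$\mathbb E|C_T|\ge\frac nN(K-M)\,\mathbb P(\mathcal F^c). \tag{10}$$

On $\mathcal F$, relabel the pool as follows. The keys do not change.

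1. Give two rows null labels whose keys exceed $u$.
2. Keep the labels of $\ell-1$ other rows whose true keys are at least $u$. These exist because at least $\ell+1$ original true keys are at least $u$.
3. Give the remaining $k-1$ rows any null labels.

The new pool has $k+1$ null true labels, so every leave-one-out base set excludes all live labels. It also has at least $\ell+1$ true keys at or above $u$, so every leave-one-out key threshold is at least $u$. Each live candidate with key at most $u$ is therefore an addition. A uniformly random ordering of this pool is exchangeable, so (1) implies that there are at most $NB$ such candidates.

Let $Q$ be the set of live candidates $e$ such that at most $NB$ live candidates have keys no larger than that of $e$. This set depends only on the inputs, and $|Q|\le NB$. We have shown that on $\mathcal F$ it contains at least $k$ of the original true candidates. The expected number of true candidates in $Q$ is at most $NB/M$, because labels are uniform and independent of inputs. Markov's inequality gives $\mathbb P(\mathcal F)\le NB/(kM)$, and (10) gives (3).

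**BEP.** Fix a null label $y$. In $D^y$ the query has the smallest true base score. Almost surely, $k-1$ live true candidates have base score at most $r_k$, and $\ell$ have base score above $r_k$. If $G(r_{k-1})$ contains one of those $\ell$, the envelope holds at least $k$ live true candidates. Then $u(D^y)<1$, and $y$ is rejected.

Let $Z\le NM$ count the live candidates with base score above $r_{k-1}$. They precede all null candidates in target order. Given the base scores and labels, their own target order is uniformly random. Thus $G(r_{k-1})$ contains a uniform subset of them of size $\min\{m,Z\}$. This subset misses all $\ell$ true candidates with probability at most $(1-\ell/Z)^m\le e^{-m\ell/(NM)}$. Summing over null labels proves (4).

If $M=1$, then $Z\le\ell+2$: at most $\ell+1$ calibration candidates and one query candidate are counted. For $m\ge3$, a miss is impossible. ∎

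## B Proof of the Added-Label Budget

**Two elementary facts.** Applying the definition of $G(q)$ to a member with the largest key, overall or within one row, shows that $|G(q)|\le m$ and that each row has at most $L$ members. Both defining counts can only decrease as $q$ increases, so

$$G(q)\cap\{e:s_e>q'\}\subseteq G(q')\qquad(q\le q'). \tag{11}$$

Let $D^{i,y}$ be $D$ with the label of row $i$ replaced by $y$. Let $q_j^{-i}$ be the $j$th smallest true base score outside row $i$. Order statistics interlace, so for every $y$, including $y=Y_i$,

$$q_{j-1}^{-i}\le r_j(D^{i,y})\le q_j^{-i}\qquad(0\le j\le n). \tag{12}$$

**Proof of Theorem 2.** The construction treats rows symmetrically, so $C_{-i}=\{y:(i,y)\in A(D^{i,y})\}$. In particular, $Y_i\in C_{-i}$ exactly when $(i,Y_i)\in A(D)$. At least $k$ rows satisfy this, and exactly $k$ do when the true keys are distinct.

Now let $y\in C_{-i}\setminus C_{0,-i}$ and $e=(i,y)$. By (12), $s_e>q_k^{-i}\ge r_k(D^{i,y})$. Membership in the envelope therefore forces $e\in G(r_{k-1}(D^{i,y}))$. Again by (12),

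$$r_{k-1}(D^{i,y})\le q_{k-1}^{-i}\le r_k(D)\le q_k^{-i}<s_e .$$

Equation (11) gives $e\in G(r_k(D))$. This set depends on neither $i$ nor $y$, which proves the other two inequalities in (7). Under exchangeability, all terms in each sum have the same expectation. Dividing by $N$ gives the probabilistic statements.

For the last claim, the hypothesis places every candidate with $s_e>q_{k-2}$ and $t_e\le\hat u$ in $G(q_{k-2})$. Since $r_{k-1}(D^y)\ge q_{k-2}$, (11) shows that $W(D^y)$ contains all candidates with $t_e\le\hat u$. Hence $u(D^y)$ is the $k$th smallest of all $N$ true keys, and $A(D^y)=\{e:t_e\le u(D^y)\}$. The query candidate belongs to this set exactly when at most $k-1$ calibration true keys are strictly below its key. This is equivalent to $t_{(N,y)}\le\hat u$. ∎

**Proof of Proposition 3.** The coverage argument is unchanged. An addition $(i,y)$ has $r_k(D^{i,y})=q_k^{-i}$ and so lies in $G(q_k^{-i})$, which gives the cap $L$. Since $q_k^{-i}\in\{r_k(D),r_{k+1}(D)\}$, there are at most $2m$ additions in total.

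For bounded adjustments we use the window count of Anonymous (2027). In any labeled pool, the $k$th smallest true key $u^*$ is at most $(H_0(r_k)+B/4,r_k)$. A candidate with $s_e>r_k$ and $t_e\le u^*$ must therefore satisfy $H_0(s_e)-H_0(r_k)<B/2$. Strictness comes from the second coordinate. Applying this to such a candidate with the largest base score shows that there are at most $m$ of them, so they all lie in $G(r_k)$. Thus $A(D)=\{e:t_e\le u^*\}$, and the last step of the preceding proof identifies the output. ∎

## C Proof of the Oracle Inequality

We write $P\psi$ and $\mu\psi$ for integrals, $\delta=\delta(P)$, and $c$ for absolute constants that may change between lines.

### C.1 Envelopes maximize coverage

The next lemma is a Neyman–Pearson argument with two size constraints.

**Lemma 6.** *Let $R\subseteq\mathcal X\times[K]$, $W=R\cup\{S_1<v\}$ and $A=W\cap\{S_1\le u\}$, where $u,v$ may be infinite. Suppose $\psi:\mathcal X\times[K]\to[0,1]$ satisfies $\mu(\psi\mathbf 1_{R^c})\le\mu(W\setminus R)$ and $P\psi>P(A)+\delta$. Then $\mu(A)<\mu\psi$.*

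*Proof.* Suppose instead that $\mu\psi\le\mu(A)$. We claim that every $E_w=\{S_1\le w\}$ satisfies $\mu(\psi\mathbf 1_{E_w})\le\mu(A\cap E_w)$.

- If $w\ge u$, the right side is $\mu(A)$.
- If $w<\min\{u,v\}$, it is $\mu(E_w)$.
- If $v\le w<u$, it is $\mu(R\cap E_w)+\mu(W\setminus R)$.

The claim follows in each case. For nonincreasing $g\ge0$, the superlevel sets of $g(S_1)$ agree with sets $E_w$ up to null sets. When $g(S_1)$ is integrable, integrating over levels gives $\int(\psi-\mathbf 1_A)g(S_1)\,d\mu\le0$. Hence $P\psi-P(A)\le\int|p-g(S_1)|\,d\mu$. Taking the infimum over $g$ contradicts the hypothesis. ∎

We also use a standard maximal inequality (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). If a suitably measurable class $\mathcal A$ of subsets of $H$ has VC dimension at most $d$, the empirical law $P_n$ of $n$ i.i.d. observations satisfies

$$\mathbb E\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le c(d)\sqrt{P(H)/n}. \tag{13}$$

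Our classes are built from at most three score thresholds, so they are measurable in this sense and $d$ is an absolute constant.

### C.2 Proof of Theorem 4

If $n\alpha<6$ or $m<K$, the remainder in (8) is at least $K$ once $c\ge\sqrt6$. Assume therefore that $n\alpha\ge6$ and $m\ge K$.

**Step 1: an inner envelope independent of the query.** Put $q=q_{k-2}$ and $R=\{S_0\le q\}$. In the following definitions, an order statistic that does not exist equals $+\infty$.

Let $v$ be the $(m-K+1)$th smallest target score among calibration candidates outside $R$, and put $W_-=R\cup\{S_1<v\}$. Let $u$ be the $k$th smallest target score among calibration true candidates in $W_-$, and put $A_-=W_-\cap\{S_1\le u\}$.

The query contributes at most $K$ candidates, so every pooled candidate in $W_-\setminus R$ belongs to $G(q)$. By (11) and (12), every pooled candidate in $W_-$ belongs to $W(D^y)$, for each $y$. Consequently $u(D^y)\le u$. If $y\in C$ and $(X_N,y)\in W_-$, then $(X_N,y)\in A_-$.

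To count the remaining labels, let $\mu_n$ put mass $1/n$ on each calibration candidate. Let $\zeta$ be the supremum of $|\mu_n-\mu|$ over all sets $\{S_0>a,S_1<b\}$ and $\{S_0>a,S_1\le b\}$, and put $\Gamma=\mu\{q<S_0\le q_k\}$. If $v=\infty$, then $W_-$ is the whole space and no labels remain. Otherwise, continuity gives

$$\mu(W_-\setminus R)\ge\frac{m-K+1}{n}-\zeta\ge B-\frac Kn-\zeta. \tag{14}$$

Let $v'\ge v$ be the $(m+1)$th smallest target score among calibration candidates with base score above $q_k$. An output label outside $W_-$ either has $q<S_0\le q_k$ or, by (11), belongs to $G(q_k)$. In the second case it has $S_0>q_k$ and $v\le S_1<v'$. By (14), that region has $\mu$-measure at most

$$\Big(\frac mn+\zeta\Big)-\Big(\frac{m-K+1}{n}-\zeta-\Gamma\Big).$$

The query is independent of the calibration rows, so in all cases

$$\mathbb E\big[|C|\mid\text{calibration}\big]\le\mu(A_-)+2\Gamma+2\zeta+K/n. \tag{15}$$

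**Step 2: sampling errors.** Applying (13) to each label gives $\mathbb E\zeta\le cK/\sqrt n$.

A fixed score lies in $(q_{k-2},q_k]$ only if exactly $k-2$ or $k-1$ calibration true scores lie strictly below it. For either value $j$ we have $j\ge n/4$ and $n-j\ge n\alpha/2$. Stirling's bounds give

$$\sup_x\mathbb P\{\mathrm{Bin}(n,x)=j\}\le\sqrt{\frac{n}{j(n-j)}}\le\sqrt{\frac 8{n\alpha}}.$$

Integrating against $\mu$ yields $\mathbb E\Gamma\le cK/\sqrt{n\alpha}$.

Let $F$ be the distribution function of $S_0(X,Y)$, and define

$$\Delta=|F(q)-(1-\alpha)|+\mathbb E|F(q_k)-(1-\alpha)|.$$

For $j\in\{k-2,k\}$, the variable $F(q_j)$ is $\mathrm{Beta}(j,N-j)$. Its mean is within $2/N$ of $1-\alpha$, and its variance is at most $(\ell+2)/N^2$. Thus $\mathbb E\Delta\le c\sqrt{\alpha/n}$.

Finally, choose $h_0,h_1\in[-\infty,\infty)$ with $P(S_j>h_j)=2\alpha$, and put $H=\{S_0>h_0\}\cup\{S_1>h_1\}$. Let $\mathcal G$ be the event that, for both $j$, at least $\ell+2$ calibration true scores $S_j$ exceed $h_j$. Since $\ell+2\le3n\alpha/2$, Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le16/(n\alpha)$. On $\mathcal G$ we have $q>h_0$ and $u>h_1$, so $A_-^c\subseteq H$.

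Let $\xi$ be the supremum of $|(P_n-P)(H\setminus A)|$ over all sets

$$A=(\{S_0\le a\}\cup\{S_1<b\})\cap\{S_1\le b'\}.$$

By (13), $\mathbb E\xi\le c\sqrt{\alpha/n}$. The calibration true target scores are almost surely distinct, so $P_n(A_-)\le k/n$. Therefore

$$P(A_-)\le1-\alpha+2/n+\xi\qquad\text{on }\mathcal G. \tag{16}$$

**Step 3: comparison with any competitor.** Let $C'$ satisfy (1) under $P^N$. Averaging over its calibration sample and randomization defines the deterministic functions

$$\phi_0(x,y)=\mathbb P\{y\in C'(x)\cap C_0(x)\},\qquad \phi_1(x,y)=\mathbb P\{y\in C'(x)\setminus C_0(x)\}.$$

They satisfy $\mu(\phi_0+\phi_1)=\mathbb E|C'|$, $\mu\phi_1\le B$ and $P(\phi_0+\phi_1)\ge1-\alpha$.

Fix a calibration sample in $\mathcal G$, and let $q_k'$ be an independent copy of $q_k$. Since $\phi_0(x,y)\le\mathbb P\{S_0(x,y)\le q_k'\}$,

$$P(\phi_0\mathbf 1_{R^c})\le\mathbb E_{q_k'}\big(F(q_k')-F(q)\big)_+\le\Delta .$$

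Put $\phi=\phi_0\mathbf 1_R+\phi_1$, $\chi=\mathbf 1_R+(B/K)\mathbf 1_{R^c}$ and $\gamma=\alpha B/K$. Both $\phi$ and $\chi$ have $\mu$-integral at most $B$ outside $R$, and

$$P\phi\ge1-\alpha-\Delta,\qquad P(R)\ge1-\alpha-\Delta,\qquad P\chi\ge1-\alpha-\Delta+\gamma .$$

Set $\eta=(K/n+\zeta)/B$, and take any $\theta>(\Delta+\xi+2/n+\delta)/\gamma$. If $\theta+\eta\le1$, consider

$$\psi=(1-\theta-\eta)\phi+\theta\chi+\eta\mathbf 1_R .$$

Its integral outside $R$ is at most $(1-\eta)B$, so (14) gives $\mu(\psi\mathbf 1_{R^c})\le\mu(W_-\setminus R)$. This inequality is automatic when $v=\infty$. By (16),

$$P\psi\ge1-\alpha-\Delta+\theta\gamma>P(A_-)+\delta .$$

Lemma 6 now gives $\mu(A_-)\le\mathbb E|C'|+K(\theta+\eta)$. The same bound is trivial if $\theta+\eta>1$.

Let $\theta$ decrease to its lower limit, use $\mu(A_-)\le K$ outside $\mathcal G$, and substitute in (15):

$$\mathbb E|C|\le\mathbb E|C'|+\frac K\gamma\Big(\delta+\mathbb E\Delta+\mathbb E\xi+\frac2n\Big)+K\,\mathbb E\eta+\frac{16K}{n\alpha}+2\,\mathbb E\Gamma+2\,\mathbb E\zeta+\frac Kn .$$

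By Step 2 and $B\le K$, each term other than $\mathbb E|C'|$ and $K\delta/\gamma$ is at most $cK^2/(B\sqrt{n\alpha})$. Taking the infimum over $C'$ proves (8). ∎

## D Proof of the Minimax Lower Bound

Throughout, $c_0$ is a sufficiently small absolute constant.

**Binomial estimates.** Let $\Theta\sim\mathrm{Beta}(k,\ell)$, which is the law of $F(q_k)$ for continuous scores. Put $\rho=\mathbb E(\Theta-(1-\alpha))_+$. Since $\mathbb E\Theta\ge1-\alpha$, we also have $\mathbb E(1-\alpha-\Theta)_+\le\rho$. We use

$$\frac1{50}\sqrt{\frac\alpha n}\le\rho\le\sqrt{\frac\alpha n},\qquad \mathbb P\{\mathrm{Bin}(n,\alpha)\ge\ell\}\ge\frac13,\qquad \max_j\mathbb P\{\mathrm{Bin}(n,\alpha)=j\}\le\frac c{\sqrt{n\alpha}}. \tag{17}$$

The last two bounds follow from the Berry–Esseen theorem. The beta variance gives $\rho\le\frac12\sqrt{\alpha/N}+1/N$, which implies the upper bound on $\rho$. For its lower bound,

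$$\mathbb P\big\{\Theta>1-\alpha+\sqrt{\alpha/n}\big\}=\mathbb P\big\{\mathrm{Bin}\big(n,\alpha-\sqrt{\alpha/n}\big)\ge\ell\big\}.$$

This binomial has variance at least $n\alpha/2$, and $\ell$ exceeds its mean by at most $\sqrt{n\alpha}+1$. That is at most two standard deviations. The standard normal tail at 2 exceeds $.022$, so Berry–Esseen bounds the probability below by $1/50$.

**Construction.** Let $M$ be the largest even integer with $2M+1\le K$, so that $M\ge\max\{2,K/4\}$. Partition the labels into $\{1\}$, a block $O$ of size $M$, and a block $J$ of size at least $M$. The input is $X=(U_1,\dots,U_K,Z)$, with independent uniform coordinates. Under a reference law $P_0$, the label is independent of $X$ and uniform within blocks:

| Block | Total probability | Base score | Target score |
|---|---|---|---|
| $J$ | $\beta$ | $U_y$ | $2+U_y$ |
| $\{1\}$ | $a=1-\alpha-\beta$ | $1+U_1$ | $U_1$ |
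| $O$ | $\alpha$ | $2+U_y$ | $1+U_y$ |

The parameters are

$$\kappa=\frac{\alpha B}M,\qquad \sigma=\min\Big\{1,\frac\delta{4\kappa}\Big\},\qquad B'=B-2\rho,\qquad \beta=\rho+(1+\sigma)\frac{\alpha B'}M .$$

By (17), $2\rho\le n^{-1/2}\le B$, so $B'\ge0$. Also $\kappa\le4c_0\alpha$ and $\rho\le\sqrt{c_0}\,\alpha$. Hence $\beta\le\alpha/2$ and $a\ge1/2$. Because $2(1+\sigma)\alpha/M\le1/2$,

$$\epsilon:=\beta-\kappa\ge\rho/2+\sigma\kappa . \tag{18}$$

We now perturb $P_0$. Divide $[0,4B/M]\subseteq[0,1]$ into $d$ equal cells, and divide $O$ into two equal halves. For $\omega\in\{\pm1\}^d$, define $P_\omega$ by multiplying the conditional probabilities of the two halves by $1+\sigma\omega_r$ and $1-\sigma\omega_r$ when $Z$ lies in cell $r$.

On that cell, call the first half *heavy* if $\omega_r=1$, and the second half heavy otherwise. Heavy pairs $(x,y)$ have $\mu$-measure $2B$ and posterior $(1+\sigma)\alpha/M$. The posterior under $P_0$ is nonincreasing in $S_1$, so $\delta(P_\omega)\le4\sigma\kappa\le\delta$. The true base score has the same law under all these distributions.

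**The benchmark under $P_\omega$.** Each label in $O$ belongs to $C_0$ with probability $\rho/\alpha\le1/2$, independently of the query's $Z$ and label. Label 1 is missing from $C_0$ with probability at most $\mathbb E(1-\alpha-\Theta)_+/a\le2\rho$. The expected number of heavy labels outside $C_0$ is $2B(1-\rho/\alpha)\ge B$.

Consider the rule that returns $\{1\}\cup(C_0\cap O)$ and, with an independent coin, also all heavy labels outside $C_0$. Choose the coin so that it contributes $B'$ labels in expectation. Expected additions are at most $2\rho+B'=B$, and coverage is $a+\rho+(1+\sigma)\alpha B'/M=1-\alpha$. Thus

$$V_B(P_\omega)\le1+\rho M/\alpha+B'\le1+\beta M/\alpha . \tag{19}$$

**A protected rule must keep part of $J$.** Work under $P_0^N$, and let $C'$ be $B$-protected. Let $\pi_1,\pi_O,\pi_J$ be the probabilities that $Y_N$ is covered and lies in the respective block. Let $n_O\sim\mathrm{Bin}(n,\alpha)$ count the calibration labels in $O$, and let $\mathcal G_h$ be the event that at least $h$ of all $N$ labels lie in $O$. The rows remain exchangeable given $\mathcal G_h$, so (1) holds conditionally on this event.

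On $\mathcal G_\ell$, at most $k$ rows have labels outside $O$, and those rows have the smallest true base scores. Hence $Y_N\notin O$ implies $Y_N\in C_0$. On this event, therefore,

$$\mathbf 1\{Y_N\in C'\}\le\mathbf 1\{Y_N\in C_0\}-\mathbf 1\{Y_N\in J\}+\mathbf 1\{Y_N\in C'\cap J\}+\mathbf 1\{Y_N\in(C'\setminus C_0)\cap O\}.$$

Multiply by $\mathbf 1_{\mathcal G_\ell}$ and take expectations. The conditional coverage of $C'$ is at least $1-\alpha$. That of $C_0$ is exactly $k/N\le1-\alpha+1/N$, because the true base scores are distinct. The subtracted term has expectation $\beta\,\mathbb P(n_O\ge\ell)$. Since $Y_N$ is independent of everything the rule observes, the last term has expectation

$$\frac\alpha M\,\mathbb E\big[|(C'\setminus C_0)\cap O|\,\mathbf 1\{n_O\ge\ell-1\}\big]\le\kappa\,\mathbb P(\mathcal G_{\ell-1})\le\kappa\,\mathbb P(n_O\ge\ell-2).$$

Rearranging and using (17) gives

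$$\pi_J\ge\epsilon\,\mathbb P(n_O\ge\ell)-\kappa\,\mathbb P\big(n_O\in\{\ell-2,\ell-1\}\big)-\frac1N\ge\frac\epsilon3-\big(8cc_0+\sqrt{c_0}\big)\sqrt{\frac\alpha n}\ge\frac\epsilon4 .$$

The last step uses $\epsilon\ge\sqrt{\alpha/n}/100$ and the choice of $c_0$.

**The resulting size.** Independence of the label also converts coverage in each block into expected size. Using $\pi_O\ge a+\beta-\pi_1-\pi_J$, $\pi_1\le a$, $M/\alpha\ge1/a$ and $\beta\le\alpha/2$, we obtain

$$\mathbb E_{P_0}|C'|=\frac{\pi_1}a+\frac{M\pi_O}\alpha+\frac{|J|\pi_J}\beta\ge1+\frac{\beta M}\alpha+M\pi_J\Big(\frac1\beta-\frac1\alpha\Big)\ge1+\frac{\beta M}\alpha+\frac{M\epsilon}{8\beta}. \tag{20}$$

Draw $\omega$ uniformly. Given inputs of which no two share a cell, the labels have the same joint law under this mixture as under $P_0^N$. The two laws of the rows thus differ in total variation by at most $N^2/d$. For large enough $d$, (19) and (20) give some $\omega$ with

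$$\mathbb E_{P_\omega}|C'|-V_B(P_\omega)\ge\frac{M\epsilon}{16(\kappa+\epsilon)}\ge\frac K{128}\min\Big\{1,\frac\epsilon\kappa\Big\}.$$

Finally, (17), (18) and $1/\kappa\ge K/(4\alpha B)$ imply

$$\min\Big\{1,\frac\epsilon\kappa\Big\}\ge\frac1{400}\min\Big\{1,\frac K{\alpha B}\Big(\sqrt{\frac\alpha n}+\delta\Big)\Big\}.$$

This proves Theorem 5. ∎

## E Scope of the Guarantees

**What is protected.** Coverage and the budget $B$ are averages over exchangeable calibration and query rows. The cap $L$ holds for every realized input and calibration sample. BEP may return an empty set, and a poor target may make its expected size exceed the base's by up to $B$.

**What is optimal.** Theorems 4 and 5 concern worst-case excess size under i.i.d. sampling, with continuous scores and no per-input cap. They do not say that BEP is smaller than PCP under every law. The lower bound applies to rules valid under all exchangeable laws, as in the guarantee we extend. The upper bound is informative only when $n\alpha$ is large relative to $(K/B)^2$ and $\delta$ is small relative to $\alpha B/K$. Theorem 5 shows that both requirements are unavoidable in the worst case.

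**Numerical statements.** We report no new experiments. The values 5.05 and 889.8 are evaluations of Theorem 1, and the ResNet figures are quoted from Anonymous (2027).
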